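# Kernelized Diffusion Maps at the Parametric Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pillaud-Vivien and Bach estimate the diffusion operator of a measure $\mu$ from $n$ samples in a reproducing kernel Hilbert space (RKHS). When the leading eigenfunctions lie in the RKHS, they obtain the dimension-free rate $n^{-1/4}$ on the leading eigenspace. We first prove the rate $n^{-1/2}$ for the same estimator, in the same norm and under the same assumptions. We then show that half of this smoothness suffices for the eigenvalues. If the leading eigenfunctions have smoothness $\theta$, on the scale running from $H^1(\mu)$ ($\theta=0$) to the RKHS ($\theta=1$), the minimax rate is $n^{-\min(\theta,1/2)}$. One estimator attains it up to logarithms, with no eigenvalue gap and no tuning. Another attains it exactly under a single gap, and is asymptotically efficient for all $\theta\ge1/2$.

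## 1. Introduction

The low eigen-elements of the diffusion operator
$$\mathcal L=-\Delta+\nabla V\cdot\nabla$$
describe the slow modes of the measure $\mu=e^{-V}dx$. Diffusion maps [CL06] estimate them by local averages, at rates that deteriorate with the dimension. Building on [PBL+20], Pillaud-Vivien and Bach [PB23] replaced local averages by a generalized eigenvalue problem in an RKHS. Their main theorem balances a bias $\lambda$ against a statistical error $1/(\lambda\sqrt n)$, where $\lambda$ is the regularization, and gives the rate $n^{-1/4}$.

The factor $1/\lambda$ comes from controlling the whole operator. We show that it disappears on the leading eigenspace, which gives the rate $n^{-1/2}$ (Theorem 1). The reason is akin to the classical second-order accuracy of Rayleigh–Ritz values [BO91].

The harder question is what happens when the eigenfunctions are *not* in the RKHS. We determine the optimal rate for the eigenvalues at every smoothness level (Theorems 2–4). Reaching it calls for $\lambda$ of order about $1/n$, where empirical operators are too noisy for perturbation theory. We use instead products of independent one-sample operators, whose expectations are exact polynomials in the population operators. One fourth-moment inequality controls their fluctuations.

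Several ideas are borrowed. Second-moment bounds for such products appear in the analysis of Oja's algorithm [JJK+16]. Fitting the two arguments of a bilinear form on separate samples is the double cross-fitting of [NR18]; see [LMNR17] for efficiency under minimal smoothness in related regression problems. Our refinement step solves a Jacobi–Davidson correction equation [SV96] by averaged stochastic gradient descent with a constant step, as in [DB16].

## 2. The diffusion operator and its spectrum

Let $\mu=e^{-V}dx$ be a probability measure on $\mathbb R^d$ with $V\in C^2$, and let $x_1,\dots,x_n$ be i.i.d. with law $\mu$. We equip $H^1(\mu)$ with
$$\langle f,g\rangle_1=\int(fg+\nabla f\cdot\nabla g)\,d\mu .$$
The operator $\mathcal L$ is the one associated with the form $\int|\nabla f|^2d\mu$.

**Assumption 1 (Discrete spectrum).** $\mathcal L$ has compact resolvent.

This holds when $\frac14|\nabla V|^2-\frac12\Delta V\to+\infty$ at infinity. Write $0=\nu_0<\nu_1\le\nu_2\le\cdots$ for the eigenvalues and $(\phi_k)$ for eigenfunctions orthonormal in $H^1(\mu)$. The Poincaré constant is $\mathcal P=1/\nu_1$.

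The resolvent $T=(I+\mathcal L)^{-1}$ satisfies $\langle f,Tg\rangle_1=\int fg\,d\mu$ and has eigenvalues
$$\sigma_k=1/(1+\nu_k)\in(0,1].$$
Estimating $\sigma_k$ amounts to estimating $\nu_k$.

## 3. Approximation of the spectrum in the RKHS

Let $\mathcal H$ be an RKHS with kernel $K$, inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We write $A_\lambda=A+\lambda I$, and $ff^*$ for the operator $\langle f,\cdot\rangle f$. When $K\in C^2$, we have $\partial_if(x)=\langle\partial_iK_x,f\rangle$ [Zho08].

**Assumption 2 (Kernel).** $K$ is $C^2$, $\mathcal H$ is dense in $H^1(\mu)$, and $\|K_x\|^2+\sum_i\|\partial_iK_x\|^2\le1$ for all $x$.

These are the kernel assumptions of [PB23], after rescaling $K$ by a constant.

### 3.1. Embedding and regularity

Define
$$\Sigma_x=K_xK_x^*,\qquad \mathsf D_x=\sum_i\partial_iK_x(\partial_iK_x)^*,\qquad W_x=\Sigma_x+\mathsf D_x .$$
Their means under $\mu$ are $\Sigma,\mathsf D,W$, and $\mathsf C$ is the centered covariance of $K_x$. Hats and tildes denote empirical versions. If $Z:\mathcal H\to H^1(\mu)$ is the inclusion, then $W=Z^*Z$, $\Sigma=Z^*TZ$ and $\operatorname{tr}W\le1$.

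Fix $p\ge1$, and let $\Phi a=\sum_{j=0}^pa_j\phi_j$ for $a\in\mathbb R^{p+1}$.

**Assumption 3 (Source condition).** For some $\theta\in(0,1]$, $\Phi=(ZZ^*)^{\theta/2}G$ with $\|G\|\le R$.

Since $\|Z\|\le1$, we have $R\ge1$, and the condition persists when $\theta$ decreases. The case $\theta=1$ says that $\phi_0,\dots,\phi_p\in\mathcal H$. This is the regularity assumption of [PB23], once a constant is added to the kernel to account for $\phi_0=1$.

Only one of our upper bounds needs the next assumption, which allows multiplicities among $\sigma_1,\dots,\sigma_p$.

**Assumption 4 (One gap).** $\sigma_p-\sigma_{p+1}\ge g>0$.

### 3.2. Definition of the estimators

*The plug-in estimator.* Working modulo constants, [PB23] estimates
$$\mathsf M=\mathsf D^{-1/2}\mathsf C\mathsf D^{-1/2}\qquad\text{by}\qquad\widehat{\mathsf M}=\widehat{\mathsf D}_\lambda^{-1/2}\widehat{\mathsf C}\widehat{\mathsf D}_\lambda^{-1/2}.$$
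The operator $\mathsf M$ acts on $(\ker\mathsf D)^\perp$ and has eigenvalues $1/\nu_k$, $k\geq1$.

*The product estimator.* The operator $\Sigma-sW$ has $k+1$ positive eigenvalues exactly when $s<\sigma_k$. We test this through the growth of a random product.

For a symmetric matrix $X$, let $X^{[j]}$ be the restriction of $\sum_{i=1}^jI^{\otimes(i-1)}\otimes X\otimes I^{\otimes(j-i)}$ to antisymmetric tensors. Its largest eigenvalue is the sum of the $j$ largest eigenvalues of $X$.

**Definition 1.** Let $m=\lfloor n/2\rfloor$ and $\lambda=32\log(m)/m$.

1. Compute $\widetilde W$ on $m$ samples. Let $\mathcal F$ be the span of its eigenvectors with eigenvalue at least $\lambda$, and let $\Psi:\mathcal F\to\mathcal H$ be the restriction of $\widetilde W_\lambda^{-1/4}$. Put $X_x(s)=\Psi^*(\Sigma_x-sW_x)\Psi$.
2. From the other samples form $\lceil32\log m\rceil$ blocks of size $q=\lfloor m/\lceil32\log m\rceil\rfloor$. For $1\le j\le\dim\mathcal F$, let $\widehat E_j(s)$ be the median over blocks of
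$$\frac1{\gamma_jq}\log\Big\|\prod_{x\in\text{block}}\big(I+\gamma_jX_x(s)^{[j]}\big)\Big\|_{\rm HS},\qquad\gamma_j=\frac1{16j\sqrt q}.$$
Set $\widehat E_0=0$.
3. Let $\check\sigma_k$ be the largest $s\in\{1/m,2/m,\dots,1\}$ such that
$$\widehat E_{k+1}(s)-\widehat E_k(s)>t_k:=32(k+1)^2\log(m)/\sqrt q .$$
Set $\check\sigma_k=0$ if there is none, or if $k\ge\dim\mathcal F$.

*The refined estimator.* It takes $p$, $g$ and an index $k\le p$ as inputs.

**Definition 2.** Form five folds of size $m=\lfloor n/5\rfloor$. Let $\tau=m^{-2/3}$, $\gamma=g/16$ and $\lambda=L/m$, where $L=L(p,g)\ge1$ is a large constant.

1. On fold 1, compute the leading solutions $(\tilde\sigma_j,\tilde f_j)_{0\le j\le p}$ of $\widetilde\Sigma f=\sigma\widetilde W_\tau f$. Put $s=\tilde\sigma_k$ and $A_x=s(W_x+\lambda I)-\Sigma_x$.
2. With $\widehat W$ computed on fold 2, let $P$ be the orthogonal projector onto $\mathcal V=\{\widehat W\tilde f_0,\dots,\widehat W\tilde f_p\}^\perp$.
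3. For each $j$, run $f_t=f_{t-1}-\gamma PA_{x_t}f_{t-1}$ through fold 3, from $f_0=\tilde f_j$. Let $\bar f_j=\frac1m\sum_{t=1}^mf_t$. Obtain $\bar f'_j$ in the same way from fold 4.
4. On fold 5, let $\mathbf S$ and $\mathbf B$ be the symmetric parts of the matrices $\langle\bar f_i,\widehat\Sigma\bar f_j'\rangle$ and $\langle\bar f_i,\widehat W_\lambda\bar f_j'\rangle$. Output the $(k+1)$-th largest generalized eigenvalue of $(\mathbf S,\mathbf B)$, or $0$ if $\mathbf B$ is not positive definite.

Let $\hat\sigma_k$ be the average output over the five cyclic shifts of the folds. Let $\hat\sigma_k^\delta$ be the median of $\hat\sigma_k$ over $\lceil8\log(1/\delta)\rceil$ disjoint subsamples of maximal equal size.

Neither definition uses $\theta$ or $R$.

### 3.3. Which rates were known?

*Kernel methods.* After [PB23], Cabannes and Bach [CB24] obtained the operator-norm rate $n^{-d/(2d+2)}$ for a Galerkin method, when $\mu$ has compact support and $\mathcal L$ is diagonalized by polynomials. Kostic et al. [KLH+24] estimate the resolvent by reduced-rank regression. Their eigenvalue bound is linear in the regression error and inherits its nonparametric rate. Kernel selection is studied in [AMHO26].

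*Smooth densities.* On compact manifolds, minimax rates for eigenpairs are studied in [GLV25]. The closest result to ours is by Chaubet and Divol [CD25]. For a density that is bounded below and of Hölder regularity $s\ge2$ on a known closed manifold, they obtain the minimax eigenvalue rate $n^{-4s/(4s+d)}+n^{-1/2}$, with efficiency for $s>d/4$.

Our upper bounds involve no Hölder norm or lower bound of the density, no compactness of the support, and no decay rate of the spectrum of $W$. The dimension enters them only through the parameters in the assumptions.

## 4. Statistical analysis of the estimators

For $0<\lambda\le1$, put $B_x=W_x+\lambda I$, $B=W_\lambda$ and $\|f\|_B^2=\langle f,Bf\rangle$. All proofs are in the Appendix.

### 4.1. Variance analysis

For a Hilbert–Schmidt operator $M$ and $f\in\mathcal H$, define
$$[M]^2=\mathbb E\|B_x^{1/2}MB_x^{1/2}\|_{\rm HS}^2,\qquad\|f\|_4^4=[ff^*]^2=\mathbb E\langle f,B_xf\rangle^2 .$$

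**Proposition 1 (Fourth moments).** *Under Assumption 2,*
$$[M]^2\le2\|B^{1/2}M\|_{\rm HS}^2,\qquad[M]^2\le2\|B^{1/4}MB^{1/4}\|_{\rm HS}^2.\tag{1}$$
*If $Y_x$ is self-adjoint and $-B_x\preceq Y_x\preceq B_x$, then*
$$|\mathbb E\langle M',Y_xMY_x\rangle_{\rm HS}|\le[M']\,[M].\tag{2}$$

Taking $M=ff^*$ and letting $\lambda\to0$ gives
$$\int(f^2+|\nabla f|^2)^2d\mu\le2\|W^{1/4}f\|^4.\tag{3}$$
Thus smoothness $\theta=1/2$ already gives $|\nabla f|^2$ a finite variance. This is the origin of the threshold.

### 4.2. Bias analysis

Let $\Phi_\lambda=W_\lambda^{-1}Z^*\Phi$, $\Lambda=\operatorname{diag}(\sigma_0,\dots,\sigma_p)$, $E_\lambda=\lambda\Phi^*(ZZ^*+\lambda)^{-1}\Phi$ and $b(\lambda)=\|E_\lambda\|$.

**Proposition 2 (Regularized eigenfunctions).** *Under Assumptions 1–3 with $\theta\le1/2$, for all unit vectors $a$,*
$$\|\Phi a-Z\Phi_\lambda a\|_1^2+\lambda\|\Phi_\lambda a\|^2\le b(\lambda)\le R^2\lambda^\theta,\qquad\|B^{1/4}\Phi_\lambda a\|^2\le R^2\lambda^{\theta-1/2},\tag{4}$$
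$$\Phi_\lambda^*B\Phi_\lambda=\Phi^*Z\Phi_\lambda=I-E_\lambda,\qquad\|\Phi_\lambda^*\Sigma\Phi_\lambda-\Lambda\|\le3b(\lambda).\tag{5}$$
*For fixed $\mu$, $b(\lambda)=o(\lambda^\theta)$ as $\lambda\to0$.*

### 4.3. Convergence rates under source assumptions

We begin in the setting of [PB23]. Suppose $\phi_1,\dots,\phi_p\in\mathcal H$. Let the columns of $F:\mathbb R^p\to\mathcal H$ be these functions, rescaled to unit Dirichlet energy. The columns of $\mathsf D^{1/2}F$ are orthonormal leading eigenvectors of $\mathsf M$, and $\Pi^p$ denotes the projector onto their span.

**Theorem 1 (Parametric rate for the plug-in estimator).** *Let Assumptions 1 and 2 hold, and let $\phi_1,\dots,\phi_p\in\mathcal H$. For $\delta\in(0,1)$, put*
$$\zeta=\frac{3\big(1+\sqrt{2\log(3/\delta)}\big)}{\sqrt n},\qquad\bar{\mathcal P}=\max(1,\mathcal P).$$
*With probability at least $1-\delta$, for every $\lambda\ge2\zeta$,*
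$$\big\|\Pi^p(\widehat{\mathsf M}-\mathsf M)\Pi^p\big\|\le17\,\bar{\mathcal P}\|F\|^2\lambda .$$
*If also $\lambda\ge(1+\nu_p)\zeta$, then for $1\le k\le p$ the $k$-th eigenvalue of $\widehat{\mathsf M}$ lies in $[\nu_k^{-1}-2\bar{\mathcal P}\|F\|^2\lambda,\ \nu_k^{-1}]$.*

With $\lambda\asymp n^{-1/2}$, this replaces the rate $n^{-1/4}$ of [PB23] by $n^{-1/2}$. We now let the eigenfunctions leave the RKHS.

**Theorem 2 (Rates without a gap).** *There is a universal constant $C$ such that, under Assumptions 1 and 2 and for $n\ge C$, the following holds with probability at least $1-1/n$. For all $k$, $\check\sigma_k\le\sigma_k$. If Assumption 3 holds, then for all $k\le p$,*
$$\sigma_k-\check\sigma_k\le C(k+1)^2R^2\log n\,\Big(\frac{\log n}n\Big)^{\min(\theta,1/2)}.$$

**Theorem 3 (Exact rate and efficiency).** *Let Assumptions 1–4 hold and let $1\le k\le p$.*

*(i) There are $C=C(p,g)$ and $n_0=n_0(p,g,\theta,R)$ such that, for $\delta\le1/8$ and $n\ge n_0\log(1/\delta)$, with probability at least $1-\delta$,*
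$$|\hat\sigma_k^\delta-\sigma_k|\le CR^2\Big(\frac{\log(1/\delta)}n\Big)^{\min(\theta,1/2)}.$$

*(ii) If $\theta\ge1/2$ and $\sigma_k$ is simple, then $\psi_k=\phi_k^2-\sigma_k(\phi_k^2+|\nabla\phi_k|^2)$ is centered and in $L^2(\mu)$, and*
$$\hat\sigma_k-\sigma_k=\frac1n\sum_{i=1}^n\psi_k(x_i)+o_{\mathbb P}(n^{-1/2}).$$

In particular, $\hat\nu_k=1/\hat\sigma_k-1$ satisfies
$$\sqrt n(\hat\nu_k-\nu_k)\Rightarrow\mathcal N\big(0,\operatorname{Var}_\mu(|\nabla e_k|^2-\nu_ke_k^2)\big),\qquad e_k=\phi_k/\|\phi_k\|_{L^2(\mu)}.$$
This is the limit law of an oracle that knows $e_k$ and computes its empirical Rayleigh quotient. Moreover, for bounded centered $h$, the derivative of $\sigma_k$ along $(1+th)\mu$ is $\int\psi_kh\,d\mu$. So $\psi_k$ is the nonparametric efficient influence function, and (ii) is efficiency in the sense of [CD25, Section 2].

### 4.4. Optimality

**Theorem 4 (Lower bound).** *There is a kernel on $\mathbb R$ with the following property. For every $\theta\in(0,1]$ there are $R,g,c,n_0>0$ such that, for $\delta\le1/8$, $n\ge n_0\log(1/\delta)$ and any estimator $\hat\sigma$,*
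$$\sup_\mu\ \mathbb P_\mu\Big(|\hat\sigma-\sigma_1|\ge c\Big(\frac{\log(1/\delta)}n\Big)^{\min(\theta,1/2)}\Big)>\delta .$$
*The supremum is over the measures satisfying Assumptions 1–4 with $p=1$.*

Under these assumptions, Theorem 3(i) is therefore optimal in both $n$ and $\delta$, and $\theta=1/2$ is the exact threshold for the parametric rate. The eigenvalue rate in Theorem 1 is optimal too. We claim no lower bound for the projected operator norm.

## 5. Numerical construction of the estimators

Theorem 1 changes only the value of $\lambda$ in the algorithm of [PB23].

In Definition 2, all iterates lie in the span of the $K_{x_i}$ and $\partial_jK_{x_i}$. For fixed $p$, steps 2–4 cost $O(n^2d^2)$ arithmetic operations and evaluations of $K$ and its derivatives. This is less than a dense solution of the eigenvalue problem in step 1.

Definition 1 uses matrices of size up to $n^{k+1}$, so its interest is mainly theoretical.

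## 6. Conclusion and further thoughts

*How much smoothness is needed.* Membership of the eigenfunctions in the RKHS gives the parametric rate for kernelized diffusion maps. For eigenvalues, half of that smoothness suffices, and less does not in general.

*The kernel.* Our upper bounds hold for every admissible kernel, while Theorem 4 uses one particular kernel. Additional structure, such as the smooth densities of [CD25], can give faster rates below the threshold.

*The gap.* We do not know whether the logarithms in Theorem 2 can be removed without Assumption 4.

## References

- [AMHO26] O. Aboussaad, A. Miraoui, B. Hamzi, H. Owhadi. Adaptive kernel selection for kernelized diffusion maps. arXiv:2604.18402.
- [BO91] I. Babuška, J. Osborn. Eigenvalue problems. *Handbook of Numerical Analysis* II, 1991.
- [CB24] V. Cabannes, F. Bach. The Galerkin method beats graph-based approaches for spectral algorithms. *AISTATS*, 2024.
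- [CD25] Y. Chaubet, V. Divol. Minimax spectral estimation of weighted Laplace operators. arXiv:2511.22694.
- [CL06] R. Coifman, S. Lafon. Diffusion maps. *Appl. Comput. Harmon. Anal.*, 2006.
- [DB16] A. Dieuleveut, F. Bach. Nonparametric stochastic approximation with large step-sizes. *Ann. Statist.*, 2016.
- [GLV25] N. García Trillos, C. Li, R. Venkatraman. Minimax rates for the estimation of eigenpairs of weighted Laplace–Beltrami operators on manifolds. arXiv:2506.00171.
- [JJK+16] P. Jain, C. Jin, S. Kakade, P. Netrapalli, A. Sidford. Streaming PCA: matching matrix Bernstein and near-optimal finite sample guarantees for Oja's algorithm. *COLT*, 2016.
- [KLH+24] V. Kostic, K. Lounici, H. Halconruy, T. Devergne, M. Pontil. Learning the infinitesimal generator of stochastic diffusion processes. arXiv:2405.12940.
- [LMNR17] L. Liu, R. Mukherjee, W. Newey, J. Robins. Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.
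- [Min17] S. Minsker. On some extensions of Bernstein's inequality for self-adjoint operators. *Statist. Probab. Lett.*, 2017.
- [NR18] W. Newey, J. Robins. Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.
- [PB23] L. Pillaud-Vivien, F. Bach. Kernelized diffusion maps. arXiv:2302.06757.
- [PBL+20] L. Pillaud-Vivien, F. Bach, T. Lelièvre, A. Rudi, G. Stoltz. Statistical estimation of the Poincaré constant and application to sampling multimodal distributions. *AISTATS*, 2020.
- [PW75] W. Pusz, S. Woronowicz. Functional calculus for sesquilinear forms and the purification map. *Rep. Math. Phys.*, 1975.
- [SV96] G. Sleijpen, H. van der Vorst. A Jacobi–Davidson iteration method for linear eigenvalue problems. *SIAM J. Matrix Anal. Appl.*, 1996.
- [Tro15] J. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 2015.
- [Tsy09] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
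- [VL13] V. Vu, J. Lei. Minimax sparse principal subspace estimation in high dimensions. *Ann. Statist.*, 2013.
- [Zho08] D.-X. Zhou. Derivative reproducing properties for kernel methods in learning theory. *J. Comput. Appl. Math.*, 2008.

# Appendix

## A. Variance and bias bounds

### A.1. Proof of Proposition 1

On Hilbert–Schmidt operators, let $\mathcal TM=\mathbb E[B_xMB_x]$, so that $[M]^2=\langle M,\mathcal TM\rangle_{\rm HS}$. Let $\mathcal B_l$ and $\mathcal B_r$ be left and right multiplication by $B$. Since $B_x\preceq2I$, we have $\mathcal T\preceq2\mathcal B_l$ and $\mathcal T\preceq2\mathcal B_r$. This gives the first bound in (1), and also
$$\|\mathcal T^{1/2}\mathcal B_l^{-1/2}\mathcal B_r^{-1/2}\mathcal T^{1/2}\|\le2.$$
As $\mathcal B_l$ and $\mathcal B_r$ commute, this means $\mathcal T\preceq2(\mathcal B_l\mathcal B_r)^{1/2}$, which is the second bound. (This step is the monotonicity of the operator geometric mean [PW75].)

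For (2), write $Y_x=B_x^{1/2}J_xB_x^{1/2}$ with $\|J_x\|\le1$ and apply Cauchy–Schwarz. ∎

### A.2. Proof of Proposition 2

The residual is $\mathsf r=\Phi-Z\Phi_\lambda=\lambda(ZZ^*+\lambda)^{-1}\Phi$. Spectral calculus gives $\mathsf r^*\mathsf r+\lambda\Phi_\lambda^*\Phi_\lambda=\Phi^*\mathsf r=E_\lambda$ and the identities in (5). Since $T\Phi=\Phi\Lambda$,
$$\Phi_\lambda^*\Sigma\Phi_\lambda=\Lambda-\Lambda E_\lambda-E_\lambda\Lambda+\mathsf r^*T\mathsf r,$$
which gives the inequality in (5). The bounds involving $R$ follow from
$$\frac{\lambda w^\theta}{w+\lambda}\le\lambda^\theta,\qquad\frac{w^{1+\theta}}{(w+\lambda)^{3/2}}\le\lambda^{\theta-1/2}\qquad(w\ge0).$$
Dominated convergence in the first of these gives $b(\lambda)=o(\lambda^\theta)$. ∎

### A.3. A concentration inequality

We use the following Bernstein inequality ([Tro15, Theorem 7.7.1]; see [Min17] for Hilbert spaces). Let $X_1,\dots,X_m$ be i.i.d., centered and self-adjoint, with $\|X_i\|\le u$ and $\mathbb EX_i^2\preceq S$. Put $v=\|S\|$. For $\rho\ge\sqrt{v/m}+u/(3m)$,
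$$\mathbb P\Big(\Big\|\frac1m\sum_iX_i\Big\|\ge\rho\Big)\le8\,\frac{\operatorname{tr}S}{v}\exp\Big(-\frac{m\rho^2}{2v+2u\rho/3}\Big).$$

**Lemma 1.** *Let $m\ge3$, $\tau>0$ and $\rho=8\log(m)/(m\tau)\le1$. With probability at least $1-32/m^2$, the empirical operators on $m$ samples satisfy*
$$\pm(\widetilde W-W)\preceq\rho W+\tau I,\qquad\pm(\widetilde\Sigma-\Sigma)\preceq\rho W+\tau I.$$

*Proof.* Put $t=\tau/\rho\ge1/m$. Conjugate $W_x$ or $\Sigma_x$ by $(W+t)^{-1/2}$ and center it. The result has norm at most $1/t$ and second moment at most $t^{-1}W(W+t)^{-1}$. Raise the top eigenvalue of this bound to $1/t$. Then $u=v=1/t$ and $\operatorname{tr}S/v\le1+1/t\le2m$. Since $m\rho^2t=8\log m$, each event fails with probability at most $16m\,e^{-3\log m}$. ∎

## B. Proof of Theorem 1

By McDiarmid's inequality, a mean of $n$ i.i.d. Hilbert-valued variables of norm at most 1 is within $\zeta/3$ of its expectation, with probability at least $1-\delta/3$. Apply this to $\mathsf D_x$, $\Sigma_x$ and $K_x$. With probability at least $1-\delta$,
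$$\|\widehat{\mathsf D}-\mathsf D\|_{\rm HS}\le\zeta\le\lambda/2,\qquad\|\widehat{\mathsf C}-\mathsf C\|\le\zeta\le\lambda/2.$$
The Poincaré inequality $\mathsf C\preceq\mathcal P\mathsf D$ then gives $\widehat{\mathsf C}\preceq\bar{\mathcal P}\widehat{\mathsf D}_\lambda$. Hence $\|\widehat{\mathsf M}\|\le\bar{\mathcal P}$.

*Square roots.* Let $X=\mathsf D^{1/2}-\widehat{\mathsf D}_\lambda^{1/2}$. Take orthonormal eigenbases of $\mathsf D_\lambda$ and $\widehat{\mathsf D}_\lambda$, with eigenvalues $\alpha_i$ and $\beta_j$. Between these bases, the entries of $(\mathsf D_\lambda^{1/2}-\widehat{\mathsf D}_\lambda^{1/2})\widehat{\mathsf D}_\lambda^{1/2}$ are those of $\mathsf D-\widehat{\mathsf D}$ multiplied by $\sqrt{\beta_j}/(\sqrt{\alpha_i}+\sqrt{\beta_j})\le1$. So its Hilbert–Schmidt norm is at most $\lambda/2$.

Also $\|(\mathsf D^{1/2}-\mathsf D_\lambda^{1/2})\mathsf D_\lambda^{1/2}\|\le\lambda$ and $\widehat{\mathsf D}_\lambda\preceq\frac32\mathsf D_\lambda$. Together these give
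$$\|X\widehat{\mathsf D}_\lambda^{1/2}\|\le2\lambda,\qquad\|X\|\le2\sqrt\lambda.$$

*The projected operator.* Let $\Omega=\operatorname{diag}(\nu_1^{-1},\dots,\nu_p^{-1})$. Then $\mathsf CF=\mathsf DF\Omega$, $F^*\mathsf DF=I$ and $F^*\mathsf CF=\Omega$. Thus $E=\widehat{\mathsf C}F-\widehat{\mathsf D}_\lambda F\Omega$ has norm at most $2\bar{\mathcal P}\lambda\|F\|$.

Expanding $\mathsf D^{1/2}=\widehat{\mathsf D}_\lambda^{1/2}+X$ gives
$$F^*\mathsf D^{1/2}(\widehat{\mathsf M}-\mathsf M)\mathsf D^{1/2}F=F^*(\widehat{\mathsf C}-\mathsf C)F+N+N^*+F^*X\widehat{\mathsf M}XF,$$
where
$$N=F^*X\widehat{\mathsf D}_\lambda^{1/2}F\Omega+F^*X\widehat{\mathsf D}_\lambda^{-1/2}E .$$
In units of $\bar{\mathcal P}\|F\|^2\lambda$, the four terms have norms at most $1/2$, $6$, $6$ and $4$. Since $\mathsf D^{1/2}F$ is an isometry onto the range of $\Pi^p$, the first claim follows.

*Eigenvalues.* If $\lambda\ge(1+\nu_k)\zeta$, then $\widehat{\mathsf C}-\widehat{\mathsf D}_\lambda/\nu_k\preceq\mathsf C-\mathsf D/\nu_k$. The right side is nonpositive on a subspace of codimension $k-1$, so min–max gives the upper bound.

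For the lower bound, take $f=Fa$ with $a$ a unit vector supported on the first $k$ coordinates. Then $\langle f,\widehat{\mathsf C}f\rangle\ge\nu_k^{-1}-\frac12\lambda\|F\|^2$ and $\langle f,\widehat{\mathsf D}_\lambda f\rangle\le1+\frac32\lambda\|F\|^2$. Min–max concludes. ∎

## C. Proof of Theorem 2

### C.1. Growth of a random product

**Lemma 2.** *Let $X_1,\dots,X_q$ be i.i.d. symmetric $N\times N$ matrices with $\|\mathbb E\,X\otimes X\|\le v^2$. Let $\xi$ be the largest eigenvalue of $\bar X=\mathbb EX$, $\gamma=1/(8v\sqrt q)$ and $M=\prod_t(I+\gamma X_t)$. With probability at least $3/4$,*
$$\Big|\frac{\log\|M\|_{\rm HS}}{\gamma q}-\xi\Big|\le\frac v{\sqrt q}\Big(8\log(5\sqrt N)+\frac18\Big).$$

*Proof.* For unit $u$ we have $\langle u,\bar Xu\rangle^2\le\mathbb E\langle u,Xu\rangle^2\le v^2$. So $I+\gamma\bar X$ is positive, with norm $a=1+\gamma\xi\ge7/8$. By independence,
$$\|\mathbb E\,M\otimes M\|\le(a^2+2\gamma^2v^2)^q\le e^{2/49}a^{2q}\le1.05\,a^{2q}.$$
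Testing on $\sum_ie_i\otimes e_i$ gives $\mathbb E\|M\|_{\rm HS}^2\le1.05\,Na^{2q}$. If $u$ is a top unit eigenvector of $\bar X$, then $\langle u,Mu\rangle$ has mean $a^q$ and variance at most $0.05\,a^{2q}$.

By the inequalities of Chebyshev and Markov, $a^q/2\le\|M\|_{\rm HS}\le5\sqrt Na^q$ outside an event of probability at most $0.2+0.042$. Finally, $|\log a-\gamma\xi|\le\gamma^2v^2$. ∎

### C.2. Proof of the theorem

We may assume $\theta\le1/2$. Lemma 1 with $\tau=\lambda/2$ gives $\frac12B\preceq\widetilde W_\lambda\preceq\frac32B$. Condition on a first half-sample for which this holds.

The square root is operator monotone, so $\|B^{1/4}\Psi\|^4\le2$. By (2) and the second bound in (1), for $X=X_x(s)$,
$$|\mathbb E\langle M',XMX\rangle_{\rm HS}|\le[\Psi M'\Psi^*]\,[\Psi M\Psi^*]\le4\|M'\|_{\rm HS}\|M\|_{\rm HS}.$$
That is, $\|\mathbb E\,X\otimes X\|\le4$. The operator $\mathbb E\,X^{[j]}\otimes X^{[j]}$ is a restriction of a sum of $j^2$ operators, each unitarily equivalent to $\mathbb E[X\otimes X]\otimes I$. Its norm is thus at most $4j^2$.

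As $\dim\mathcal F\le1/\lambda\le m$, Lemma 2 applies with $v=2j$ and $N\le m^j$. Its error is at most $16j^2\log(m)/\sqrt q$. By Hoeffding's inequality, each median exceeds this error with probability at most $m^{-4}$.

Let $\xi_0(s)\ge\xi_1(s)\ge\cdots$ be the eigenvalues of $\Psi^*(\Sigma-sW)\Psi$. A union bound shows that, with total probability at least $1-33/m^2$,
$$|\widehat E_{k+1}(s)-\widehat E_k(s)-\xi_k(s)|\le t_k$$
for all grid points $s$ and all $k<\dim\mathcal F$.

If $s\ge\sigma_k$, then $T-s$ has at most $k$ positive eigenvalues, so $\xi_k(s)\le0$. This proves $\check\sigma_k\le\sigma_k$.

For the other direction, put $\epsilon=R^2\lambda^\theta$. We may assume $\epsilon\le1/36$, since the claim is otherwise trivial. Let $Q$ be the projector onto $\mathcal F$, and let $f=Q\Phi_\lambda a$, with $a$ a unit vector supported on $\{0,\dots,k\}$. On $\mathcal F^\perp$ we have $\|\cdot\|_B^2\le4\lambda\|\cdot\|^2$, and $Q$ commutes with $\widetilde W$. Hence (4) gives
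$$\|f-\Phi a\|_1\le3\sqrt\epsilon\le\tfrac12,\qquad\|\widetilde W_\lambda^{1/4}f\|^2\le2\epsilon/\sqrt\lambda.$$
In particular, these $f$ span a space of dimension $k+1$.

Split $f$ in $H^1(\mu)$ along $\operatorname{span}(\phi_0,\dots,\phi_k)$ and its orthogonal complement. For $s\le\sigma_k$ this gives
$$\langle f,(\Sigma-sW)f\rangle\ge(\sigma_k-s)/4-9\epsilon.$$
By min–max, $\xi_k(s)>2t_k$ whenever $\sigma_k-s>36\epsilon+16\epsilon t_k/\sqrt\lambda$, and then the test in Definition 1 is passed. Since $t_k\le64(k+1)^2\sqrt\lambda\log m$ and the grid has mesh $1/m\le\epsilon$, the theorem follows. ∎

## D. Proof of Theorem 3

We may assume $\theta\le1/2$, and we study one ordering of the folds. Constants in $\lesssim$ and $O(\cdot)$ depend only on $p$ and $g$, and **not on $L$**, until Section D.6. We take $m$ large in terms of $p,g,\theta,R,L$. Put
$$c=g/2,\qquad\epsilon=R^2\lambda^\theta,\qquad\alpha=b(\tau)+m^{-1/3}\log m .$$
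Since $b(\tau)\le R^2m^{-2\theta/3}$, uniformly over the measures considered,
$$\alpha^2+\alpha\lambda/\tau=o(\lambda^\theta).\tag{6}$$
Let $\varphi_0,\dots,\varphi_p$ be the columns of $\Phi_\lambda$, and let $A=\mathbb EA_x=sB-\Sigma$. Since $s\in[0,1]$, we have $\pm A_x\preceq B_x$.

### D.1. The first fold

**Lemma 3.** *With probability at least $1-32/m^2$, $|\tilde\sigma_j-\sigma_j|\lesssim\alpha$ for $j\le p$, and $\mathcal U=\operatorname{span}(\tilde f_j)$ has a basis $(y_j)_{0\le j\le p}$ with*
$$\langle\phi_i,y_j\rangle_1=\delta_{ij}\quad(i\le p),\qquad\|y_j-\phi_j\|_1^2+\tau\|y_j\|^2\lesssim\alpha.$$

*Proof.* Apply Lemma 1 with $g\tau/4$ in place of $\tau$, so that $\rho\lesssim\alpha$. Min–max with the test functions $\Phi_\tau a$, together with (4) and (5), gives $\tilde\sigma_j\ge\sigma_j-O(\alpha)$.

Define $J:\mathcal H\to H^1(\mu)\oplus\mathcal H$ and $T'$ by
$$Jf=\big(\sqrt{1-\rho}\,Zf,\ \sqrt{\tau/2}\,f\big),\qquad T'=\frac{T+\rho}{1-\rho}\oplus\frac g2I.$$
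Then $J^*J\preceq\widetilde W_\tau$ and $\widetilde\Sigma\preceq J^*T'J$. The top $p+1$ eigenvalues of $T'$ are $\sigma_j'=(\sigma_j+\rho)/(1-\rho)$, and the rest of its spectrum is at most $\sigma_p'-g/2$. Thus $\tilde\sigma_j\le\sigma_j'$.

For the eigenvectors we use a trace argument, as in [VL13]. Let $\tilde F$ have columns $\tilde f_j$, orthonormal for $\widetilde W_\tau$. Then $J\tilde F$ is a contraction. With $a_j=|(J\tilde F)^*(\phi_j,0)|^2\le1$,
$$\sum_j\tilde\sigma_j\le\sum_j\sigma_j'a_j+(\sigma'_p-g/2)\sum_j(1-a_j)\le\sum_j\sigma_j'-\frac g2\sum_j(1-a_j).$$
So the contraction $\sqrt{1-\rho}\,\Phi^*Z\tilde F$ has squared Hilbert–Schmidt norm $\sum_ja_j\ge p+1-O(\alpha)$. All its singular values are therefore $1-O(\alpha)$. For $u\in\mathcal U$ this gives
$$\|u\|_1^2+\tfrac\tau2\|u\|^2\le(1+O(\alpha))\,|\Phi^*Zu|^2.$$
Let $(y_j)$ be the preimage in $\mathcal U$ of the canonical basis under $\Phi^*Z$, and use $\|y_j-\phi_j\|_1^2=\|y_j\|_1^2-1$. ∎

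We work on this event from now on.

### D.2. The second fold

Let $\eta=\sup_{v\in\mathcal V\setminus\{0\}}|\Phi^*Zv|/\|v\|_B$ and $\pi_\lambda(x)=\lambda\operatorname{tr}(B^{-1}W_x)\in[0,1]$. For $v\in\mathcal V$,
$$\langle\phi_j,v\rangle_1=\langle\phi_j-y_j,v\rangle_1+\langle(W-\widehat W)y_j,v\rangle.$$
Since $\|B^{-1/2}W_xy\|^2\le\lambda^{-1}\pi_\lambda(x)\langle y,W_xy\rangle$, we obtain
$$\mathbb E[\eta^2\mid\text{fold 1}]\lesssim\alpha+\frac1L\sum_{j\le p}\int\pi_\lambda(\phi_j^2+|\nabla\phi_j|^2)\,d\mu\lesssim\alpha+\frac1L.\tag{7}$$

Condition on folds 1 and 2, and suppose that $\eta\le\eta_0$, where $\eta_0\le\sqrt g/4$ is fixed in Section D.5. Then
$$\langle v,Av\rangle\ge(s-\sigma_{p+1}-\eta^2)\|v\|_B^2\ge c\|v\|_B^2\qquad(v\in\mathcal V).\tag{8}$$

By Lemma 3 and (5), $|\Phi^*Zu|\ge\frac12\|u\|_B$ on both $\mathcal U$ and $\operatorname{span}(\varphi_j)$. These two spaces have dimension $p+1$ and meet $\mathcal V$ trivially, so both are complements of $\mathcal V$. Hence $\mathcal U$ has a basis $(u_j)$ with $u_j-\varphi_j\in\mathcal V$. From
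$$\tfrac12\|u_j\|_B\le|\Phi^*Zu_j|\le1+\tfrac14(1+\|u_j\|_B)$$
we see that $u_j$ has bounded coordinates in the basis $(y_i)$. Therefore $\lambda\|u_j\|^2\lesssim\alpha\lambda/\tau$.

The recursion is linear, so changing the starting basis of $\mathcal U$ changes $(\mathbf S,\mathbf B)$ by a congruence and leaves the output unchanged. In the analysis we start from the $u_j$.

### D.3. Fluctuations of the recursion

Put $H=PAP$, $U=P-\gamma H$ and $\Delta_t=A_{x_t}-A$. Then $0\preceq U\preceq P$, and $H$ is invertible on $\mathcal V$. For a deterministic sequence $z=(z_t)$, define
$$\xi_0=0,\qquad\xi_t=U\xi_{t-1}-\gamma P\Delta_t(z_{t-1}+\xi_{t-1}),\qquad\bar\xi[z]=\frac1m\sum_{t=1}^m\xi_t .$$
This is linear in $z$. When $z_t=\mathbb Ef_t$, we have $\xi_t=f_t-z_t$.

For a random vector $w$, define
$$\omega(w)=\|B^{1/2}\mathbb E[ww^*]B^{1/2}\|_{\rm HS}^{1/2}.$$
This is a seminorm, being the supremum of $(\mathbb E\|M^{1/2}B^{1/2}w\|^2)^{1/2}$ over $M\succeq0$ with $\|M\|_{\rm HS}\le1$. It equals $\|w\|_B$ when $w$ is deterministic.

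**Lemma 4.** *(i) $\omega(\bar\xi[z])^4\lesssim\frac\lambda m\sum_{t<m}\|z_t\|_4^4$.*

*(ii) For a constant sequence $z$, $\omega(\bar\xi[z])^4\lesssim\|z\|^4\operatorname{tr}(WB^{-1})/m^2$.*

*Proof.* Let $\Gamma_t=\mathbb E\xi_t\xi_t^*$, $M_t=z_tz_t^*+\Gamma_t$ and $S_t=\mathbb E[\Delta_tM_{t-1}\Delta_t]$. Then
$$\Gamma_t=U\Gamma_{t-1}U+\gamma^2PS_tP.\tag{9}$$
Since $0\preceq S_t\preceq\mathbb E[A_xM_{t-1}A_x]$, inequality (2) gives
$$\langle M,S_t\rangle_{\rm HS}\le[M]\,[M_{t-1}]\qquad(M\succeq0).\tag{10}$$
By (8) and (1),
$$\|U\Gamma_tU\|_{\rm HS}^2\le\operatorname{tr}(\Gamma_tU\Gamma_t)\le\|\Gamma_t\|_{\rm HS}^2-\tfrac{\gamma c}2[\Gamma_t]^2.$$
Take the inner product of (9) with $\Gamma_t$, and use $2\langle U\Gamma_tU,\Gamma_{t-1}\rangle_{\rm HS}\le\|U\Gamma_tU\|_{\rm HS}^2+\|\Gamma_{t-1}\|_{\rm HS}^2$. This gives
$$\tfrac12\|\Gamma_t\|_{\rm HS}^2-\tfrac12\|\Gamma_{t-1}\|_{\rm HS}^2+\tfrac{\gamma c}4[\Gamma_t]^2\le\gamma^2[\Gamma_t][M_{t-1}].$$
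Sum over $t$ and apply Cauchy–Schwarz. As $\gamma=c/8$, we get $\sum_{t\le m}[\Gamma_t]^2\le\frac14\sum_{t<m}[M_t]^2$. The triangle inequality then yields
$$\sum_{t<m}[M_t]^2\le4\sum_{t<m}\|z_t\|_4^4.\tag{11}$$

Next, unrolling the recursion gives
$$\bar\xi=-\frac1m\sum_{t=1}^mQ_t\Delta_t(z_{t-1}+\xi_{t-1}),\qquad Q_t=\gamma\sum_{i=0}^{m-t}U^iP.$$
Here $0\preceq Q_t\preceq H^{-1}P\preceq c^{-1}B^{-1}$. The last inequality follows from (8) and the formula $\langle h,H^{-1}Ph\rangle=\sup_{v\in\mathcal V}\{2\langle h,v\rangle-\langle v,Av\rangle\}$. The summands are martingale differences, so
$$\omega(\bar\xi)^2\le\frac1{c^2m^2}\sum_{t=1}^m\|B^{-1/2}S_tB^{-1/2}\|_{\rm HS}.\tag{12}$$
By (10), (1) and duality, the $t$-th norm is at most $\sqrt{2/\lambda}\,[M_{t-1}]$. Now (i) follows from (11) and $m\lambda\ge1$.

For (ii), note that $\mathbb E\Delta_t^2\preceq\mathbb E(sW_x-\Sigma_x)^2\preceq W$. If $\Gamma_{t-1}\preceq\|z\|^2P$, then $S_t\preceq2\|z\|^2W$, and by (8),
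$$\Gamma_t\preceq\|z\|^2(P-\gamma H+2\gamma^2PWP)\preceq\|z\|^2P.$$
By induction, $S_t\preceq2\|z\|^2W$ for all $t$. Insert this in (12). ∎

### D.4. Error of the averaged iterates

Put
$$\beta_j^2=b(\lambda)+\eta^2(s-\sigma_j)^2+\alpha\lambda/\tau,\qquad N_j=\sqrt\epsilon+\eta|s-\sigma_j|.$$
By (6), $\beta_j\lesssim N_j$. The identity $A\varphi_j=(s-\sigma_j)Z^*\phi_j+Z^*T(\phi_j-Z\varphi_j)$ gives
$$|\langle v,A\varphi_j\rangle|\le2\beta_j\|v\|_B\qquad(v\in\mathcal V).\tag{13}$$

Let $f^\star=\varphi_j-H^{-1}PA\varphi_j$ and $e=u_j-f^\star\in\mathcal V$. By (8) and (13), $\|f^\star-\varphi_j\|_B\lesssim\beta_j$. With (4) and the bound on $u_j$, this gives $\lambda\|e\|^2\lesssim\beta_j^2$.

The mean iterate is $z_t=f^\star+U^te$, and $\sum_{t\ge0}\|U^te\|_B^2\le\|e\|^2/(c\gamma)$ by (8). Thus
$$\frac1m\sum_{t=0}^m\|z_t-\varphi_j\|_B^2\lesssim\beta_j^2,\qquad\max_t\lambda\|z_t-\varphi_j\|^2\lesssim\beta_j^2.$$
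By (1), $\|f\|_4^4\le2\|f\|^2\|f\|_B^2$. So Lemma 4(i) gives $\omega(\bar\xi[z-\varphi_j])\lesssim\beta_j$. Also $\lambda\|\varphi_j\|_4^4\le2\epsilon^2$, by (1) and (4).

The error $w_j=\bar f_j-\varphi_j$ lies in $\mathcal V$ and equals $\frac1m\sum_{t=1}^m(z_t-\varphi_j)+\bar\xi[z-\varphi_j]+\bar\xi[\varphi_j]$. Therefore
$$\omega_j:=\omega(w_j)\lesssim\beta_j+\omega(\bar\xi[\varphi_j])\lesssim N_j.\tag{14}$$
The errors $w_j'=\bar f_j'-\varphi_j$ form an independent copy.

### D.5. Proof of part (i)

Let $Y_x$ be $A_x$ or $B_x$, with mean $Y$ and empirical mean $\widehat Y$ on fold 5. If $w$, $w'$ and fold 5 are independent, then Cauchy–Schwarz and (2) give
$$\mathbb E\langle w,Yw'\rangle^2\le\omega(w)^2\omega(w')^2,\qquad\mathbb E\langle w,(\widehat Y-Y)w'\rangle^2\le\tfrac1m[\mathbb Eww^*]\,[\mathbb Ew'w'^*].$$
Moreover, $[\mathbb Eww^*]\le\sqrt{2/\lambda}\,\omega(w)^2$ by (1), and $[\varphi_j\varphi_j^*]\le\sqrt{2/\lambda}\,\epsilon$.

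Expand $\bar f_i=\varphi_i+w_i$ and $\bar f'_j=\varphi_j+w'_j$, and use (5), (13) and (14). With $\mathbf A=s\mathbf B-\mathbf S$, we obtain in conditional $L^2$ norm
$$\mathbf A_{ij}=(s-\sigma_i)\delta_{ij}+\langle\varphi_i,(\widehat A-A)\varphi_j\rangle+O\big(b(\lambda)+\omega_iN_j+\omega_jN_i\big),\tag{15}$$
$$\mathbf B_{ij}=\delta_{ij}+O(N_i+N_j).$$
The middle term of (15) is $O(\epsilon)$. So for $\kappa\ge1$, with conditional probability $1-O(\kappa^{-2})$, all entries satisfy
$$|\mathbf A_{ij}-(s-\sigma_i)\delta_{ij}|\le\kappa N_iN_j,\qquad|\mathbf B_{ij}-\delta_{ij}|\le\kappa(N_i+N_j).\tag{16}$$

Let $\mathbf G(t)=t\mathbf B-\mathbf S=\mathbf A+(t-s)\mathbf B$. On the event (16), for some $C_0=C_0(p)$,
$$\Big|a^\top\mathbf G(t)a-\sum_j(t-\sigma_j)a_j^2\Big|\le C_0\kappa\sum_j\big(\epsilon+(t-s)^2+\eta^2(t-\sigma_j)^2\big)a_j^2.$$
Take $t=t_\pm=\sigma_k\pm5C_0\kappa\epsilon$. For $m$ large, (6) gives $(t_\pm-s)^2\le\epsilon$. If $\kappa\eta_0$ is small enough, then $\mathbf B\succ0$ and the right side is at most
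$$\sum_j\big(2C_0\kappa\epsilon+\tfrac12|t-\sigma_j|\big)a_j^2.$$
Hence $\mathbf G(t_+)$ is positive definite on the coordinates $j\ge k$, and $\mathbf G(t_-)$ is negative definite on the coordinates $j\le k$. By min–max, the output lies in $(t_-,t_+)$.

Choose $\kappa$ so that (16) has probability at least $0.99$, and then choose $\eta_0$. Next choose $L$ so that (7) gives $\eta\le\eta_0$ with probability at least $0.99$ for $m$ large. These choices depend only on $p$ and $g$.

Each ordering of the folds then succeeds with probability at least $0.95$. So $|\hat\sigma_k-\sigma_k|\lesssim\epsilon$ with probability at least $3/4$. Hoeffding's inequality for the median proves (i). ∎

### D.6. Proof of part (ii)

Fix $\mu$ and take $\theta=1/2$. Let $\hat t$ be the output for one ordering.

Since $W$ is trace class, $\int\pi_\lambda d\mu=\lambda\operatorname{tr}(WB^{-1})\to0$. By (7) and dominated convergence, $\eta=o_{\mathbb P}(1)$. The argument of Section D.5 therefore applies for every fixed $\kappa$, and $\hat t-\sigma_k=O_{\mathbb P}(m^{-1/2})$. By (6) and Proposition 2, we also have
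$$N_j=o_{\mathbb P}(1),\qquad N_k=O(m^{-1/4}),\qquad\beta_k+|s-\sigma_k|=o(m^{-1/4}).$$

We next show that $\omega_k=o(m^{-1/4})$. By Assumption 3 and the polar decomposition of $Z$, $\varphi_k=W_\lambda^{-1}W^{3/4}h$ for a fixed $h\perp\ker W$. Hence $W^{1/4}\varphi_k\to h$. Also $\sqrt\lambda\|\varphi_k\|^2\le b(\lambda)/\sqrt\lambda\to0$. For fixed $z\in\mathcal H$, (1) then gives
$$\limsup_m\|\varphi_k-z\|_4\le2^{1/4}\|h-W^{1/4}z\|.$$
Apply Lemma 4(i) to $\varphi_k-z$ and Lemma 4(ii) to $z$. With (14),
$$\omega_k\lesssim\lambda^{1/4}\|h-W^{1/4}z\|+o(m^{-1/4}).$$
The range of $W^{1/4}$ is dense in $(\ker W)^\perp$, which proves the claim.

By (3), $\varphi_k$ and $\nabla\varphi_k$ are Cauchy in $L^4(\mu)$ as $\lambda\to0$. Their limits are $\phi_k$ and $\nabla\phi_k$, so $\psi_k\in L^2(\mu)$. It is centered because $\int\phi_k^2d\mu=\sigma_k$. Let $\bar\psi$ be its mean over fold 5. Then (15) becomes
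$$\mathbf A_{kk}=s-\sigma_k-\bar\psi+o_{\mathbb P}(m^{-1/2}).$$
Since $\mathbf B_{kk}=1+O_{\mathbb P}(m^{-1/4})$, it follows that
$$\mathbf G_{kk}(\hat t)=\hat t-\sigma_k-\bar\psi+o_{\mathbb P}(m^{-1/2}).$$

By (16), $\mathbf G_{kj}(\hat t)=o_{\mathbb P}(m^{-1/4})$ for $j\ne k$. The submatrix without row and column $k$ converges in probability to $\operatorname{diag}(\sigma_k-\sigma_j)_{j\ne k}$, which is invertible. As $\det\mathbf G(\hat t)=0$, the Schur complement formula gives $\mathbf G_{kk}(\hat t)=o_{\mathbb P}(m^{-1/2})$.

Thus $\hat t-\sigma_k=\bar\psi+o_{\mathbb P}(m^{-1/2})$. Averaging over the five orderings proves (ii). ∎

## E. Proof of Theorem 4

We insert into a fixed measure a thin barrier that carries little mass but much Dirichlet energy.

### E.1. A family of barriers

Let $\rho_0=e^{-V_0}$, where $V_0$ is smooth and even, vanishes on $[-1,1]$, and equals $x^4$ for $|x|\ge2$.

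For $i\ge2$, put $\ell=2^{-i}$ and $I=[-\ell-\ell^2,\ell+\ell^2]$. Choose a smooth even $\chi$ with $\mathbf 1_{[-\ell,\ell]}\le\chi\le\mathbf 1_I$ and $|\chi'|\le2/\ell^2$. Let $r_i(x)=\int_0^x\chi$. For $a\ge1$ with $a\ell\le c_0$, a small constant, set
$$\rho=\frac{\rho_0}{1+a\chi},\qquad h=\frac\ell a\ge\ell^2 .$$
Then $\int_I\rho\le4h$ and $\int_I1/\rho\le Ca\ell$. Constants below do not depend on $i$ or $a$.

Assumption 1 holds for the measure proportional to $\rho$. By Sturm–Liouville theory its eigenvalues are simple, and the first nonconstant eigenfunction $\phi$ is odd and can be taken positive on $(0,\infty)$. We normalize it by $\int\phi^2\rho=1$.

**Lemma 5.** *If $c_0$ is small enough, then:*

1. *$c\le\nu_1\le C$ and $\nu_2-\nu_1\ge c$;*
2. *$\partial_a\nu_1\le-c\ell$;*
3. *$\phi=u+c_1\tanh+c_2\,a\,r_i$, with $\|u\|_{H^2(\mathbb R)}+|c_1|+|c_2|\le C$.*

*Proof.* Let $\nu_j^0$ be the eigenvalues for $\rho_0$. Testing with its first odd eigenfunction gives $\nu_1\le\nu_1^0+C\ell$.

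Conversely, given $f$, define $\tilde f$ by $\tilde f(0)=f(0)$ and $\tilde f'=f'/(1+a\chi)$. Then
$$\int\tilde f'^2\rho_0\le\int f'^2\rho,\qquad\|f-\tilde f\|_\infty^2\le Ca\ell\int f'^2\rho.$$
Min–max gives $\nu_j^{-1/2}\le(\nu_j^0)^{-1/2}+C\sqrt{a\ell}$ for $j\ge1$. Since $\nu_2^0>\nu_1^0$, claim 1 follows.

The flux $J=\rho\phi'=\nu_1\int_x^\infty\phi\rho$ is uniformly bounded. So $\phi$ is uniformly bounded on each compact set.

For the tails, fix a large $x_0$. The function $w=2-1/x$ satisfies $\mathcal Lw\ge\nu_1w$ on $[x_0,\infty)$. Hence $v=(\phi-\phi(x_0)w)_+\mathbf 1_{x>x_0}$ satisfies $\int v'^2\rho\le\nu_1\int v^2\rho$. On the other hand, conjugation by $e^{-x^4/2}$ gives $\int v'^2\rho\ge\int(4x^6-6x^2)v^2\rho$. So $v=0$, and $\|\phi\|_\infty\le C$.

It follows that $J(0)\ge\nu_1/(2\|\phi\|_\infty)\ge c$. For $x\ge2$, it also follows that $\phi'=O(x^{-3})$ and that $\phi''=4x^3\phi'-\nu_1\phi$ is bounded. Integrating $(\phi''e^{-x^4})'=(12x^2-\nu_1)\phi'e^{-x^4}$ from $x$ to $\infty$ then gives $\phi''=O(x^{-4})$.

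On $I$ we have $|\phi|\le Ca\ell$, $|J'|\le C\rho$ and $|J-J(0)|\le Ch$. The derivative formula for a simple eigenvalue gives claim 2:
$$\partial_a\nu_1=\int(\phi'^2-\nu_1\phi^2)\,\partial_a\rho=-\int\chi\,(J^2-\nu_1\rho^2\phi^2)\le-c\ell.$$

Finally,
$$(\phi-aJ(0)r_i)'=J/\rho_0+a\chi\,(J-J(0)).$$
The first term is bounded in $H^1(\mathbb R)$ and is $O(|x|^{-3})$ at infinity. The second is supported in $I$. It is bounded in $H^1(\mathbb R)$ because $ah=\ell$, $\|\chi'\|_{L^2}\le C/\ell$ and $a\chi\rho\le1$. Claim 3 follows with $c_2=J(0)$ and $c_1$ the limit of $\phi-aJ(0)r_i$ at $+\infty$. ∎

### E.2. The kernel and the two hypotheses

Let $K$ be a small multiple of
$$1+\tanh x\tanh y+(1+|x-y|)e^{-|x-y|}+\sum_{i\ge2}r_i(x-i)\,r_i(y-i).$$
The third term is a $C^2$ Matérn kernel with RKHS $H^2(\mathbb R)$. The functions $r_i'(\cdot-i)$ have disjoint supports, and $|r_i|\le2^{1-i}$. So Assumption 2 holds. Moreover, $H^2(\mathbb R)$ embeds continuously in $\mathcal H$, and the functions $1$, $\tanh$ and $r_i(\cdot-i)$ have uniformly bounded norms in $\mathcal H$.

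Let $\mu_{i,a}$ be the probability measure proportional to $\rho(x-i)\,dx$. For $0\le t\le1$, replacing $a$ by $a(1+t)$ multiplies $\rho$ by $1-\vartheta$, where $0\le\vartheta\le\min(t,\frac12)\mathbf 1_I$. Bounding the Kullback–Leibler divergence by the chi-square divergence, and using Lemma 5, we get for $2a\ell\le c_0$
$$\mathrm{KL}(\mu_{i,a(1+t)}\,\|\,\mu_{i,a})\le Cht^2,\qquad|\sigma_1(\mu_{i,a(1+t)})-\sigma_1(\mu_{i,a})|\ge c\,a\ell\,t.\tag{17}$$
Put $\varepsilon=\log(1/\delta)/n$.

*Case $\theta\ge1/2$.* Fix $i$ with $2\ell\le c_0$, take $a=1$, and let $t$ be a small multiple of $\sqrt\varepsilon$. Since $\tanh(\cdot-i)-\tanh\in H^2(\mathbb R)$, Lemma 5 gives Assumption 3 with exponent 1 and a fixed $R$. The separation in (17) is of order $\sqrt\varepsilon$.

*Case $\theta<1/2$.* Take $t=1$, $h=\ell^{2/(1+\theta)}$ and $a=\ell/h=h^{-(1-\theta)/2}$. Choose $i$ so that $h$ is within a factor 4 of a small multiple of $\varepsilon$. The separation is of order $a\ell=h^\theta\asymp\varepsilon^\theta$, and $2a\ell\le c_0$ if $n_0$ is large.

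To check Assumption 3 for both measures, note that Hölder's inequality gives, for $f\in\mathcal H$,
$$\|f\|_{(\theta)}:=\|(ZZ^*)^{-\theta/2}Zf\|_1\le\|f\|_1^{1-\theta}\|f\|^\theta .$$
Since $\|r_i(\cdot-i)\|_1^2\le C(\ell^2+h)\le2Ch$, we get $\|a\,r_i(\cdot-i)\|_{(\theta)}\le Cah^{(1-\theta)/2}=C$.

Cut the remaining part $(u+c_1\tanh)(\cdot-i)$ with a partition of unity made of integer translates of one smooth bump. The piece centered at $i+j$ has $\mathcal H$-norm at most $C$ and $H^1(\mu)$-norm at most $Ce^{-|j|}$. So the $\|\cdot\|_{(\theta)}$-norms of the pieces have a bounded sum, and Assumption 3 holds with a fixed $R$.

*Conclusion.* In both cases Lemma 5 gives Assumption 4, and the small multiples can be chosen so that $n\,\mathrm{KL}\le\frac14\log(1/\delta)$. Any test between two hypotheses errs under one of them with probability at least $\frac14e^{-n\mathrm{KL}}$ [Tsy09, Theorem 2.2]. Here this is at least $\frac14\delta^{1/4}$, which exceeds $\delta$ for $\delta\le1/8$. So under one of the two measures, any estimator errs by at least half the separation with probability greater than $\delta$. ∎
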